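# The sharp threshold for the i.i.d. rate in the Hausdorff metric for Möbius Markov chains and other chains with a logarithmic Green function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louhichi proved that a stationary Möbius Markov chain approaches the unit circle, in mean and for the Hausdorff metric, at the i.i.d. rate $\ln n/n$. We determine how much dependence this result can bear. Let $\varphi$ be the concentration parameter of the noise and let $1/(2\pi\sigma)$ be the minimum of the stationary density. Both may depend on $n$, provided that $\sigma$ stays bounded. Put $s_n=2\sigma(\ln n)^2/(n(1-\varphi))$. We prove that the i.i.d. rate holds if and only if $\limsup s_n<1$. If $s_n\to s<1$, the mean distance is equivalent to $\pi\sigma\ln n/((1-s)n)$. If $s_n\to s\in[1,\infty)$, it equals $n^{-1/\sqrt s+o(1)}$. These results follow from a lower bound for Markov chains, reversible or not, which have a logarithmic Green function and satisfy some regularity and mixing assumptions. For such chains we compute the best minimal index at each small scale, and we show that the union bound based on it gives the exact first-order cover time. We also treat a random walk with small uniform steps on the torus.

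**Keywords:** Hausdorff metric, minimal index, Möbius Markov chain, lower bounds, cover time, Green function, phase transition.

**2020 Mathematics Subject Classification:** Primary 60J05, 60D05. Secondary 60G70, 62G05.

## Contents

1. Introduction
2. A lower bound matching the minimal index
3. Explicit examples
4. Proofs

References

## 1. Introduction

Let $(X_i)_{i\ge0}$ be a stationary sequence whose marginal law $\mu$ has compact support $\mathbb M$ in a metric space with distance $d$. Write $\mathbb X_n=\{X_1,\dots,X_n\}$. The Hausdorff distance from the sample to the support, and the associated cover time, are
$$d_H(\mathbb X_n,\mathbb M)=\sup_{x\in\mathbb M}\min_{1\le i\le n}d(X_i,x),\qquad T_\epsilon=\min\{n:\ d_H(\mathbb X_n,\mathbb M)\le\epsilon\}.$$
The law $\mu$ is called $(a,b)$-standard if every ball of small radius $\epsilon$ centred in $\mathbb M$ has mass at least $a\epsilon^b$. For i.i.d. variables this gives $\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O((\ln n/n)^{1/b})$ (see [5], and [17] for exact constants).

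Louhichi [16], continuing the work [13], extended this rate to several classes of dependent sequences. One of her tools is the *minimal index*, an exponent $\theta^*$ such that
$$\sup_{x\in\mathbb M}\mathbb P\Big(\min_{1\le i\le n}d(X_i,x)>\epsilon\Big)\le c\,(1-a\epsilon^b)^{n\theta^*}.\tag{1}$$
A union bound over a net turns (1) into a rate. Her main example is the Möbius Markov chain, which Kato [14] introduced as a model for wind directions. It has a drift parameter $\beta$ and a parameter $\varphi\in[0,1)$ which measures the concentration of the noise.

The results of [16] are upper bounds for a fixed chain. For the Möbius chain, Proposition 4.2 there gives (1) with $a\theta^*$ of order $1-\varphi$. Following the constants leads to the bound $O(\ln n/(n(1-\varphi)))$, which loses the i.i.d. rate as soon as $\varphi\to1$. We ask how strong the dependence can be before this rate really fails, and whether the minimal index still gives the right answer when it does.

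We answer both questions for Möbius chains whose marginals are $(a,1)$-standard with a common $a$. Let $1/(2\pi\sigma)$ be the minimum of the stationary density. Then, uniformly in $\beta$ and $\varphi$ subject to a bound on $\sigma$,
$$T_\epsilon\ \sim\ \sigma\left(\frac{\pi\ln(1/\epsilon)}{\epsilon}+\frac{2\ln^2(1/\epsilon)}{1-\varphi}\right)\qquad(\epsilon\to0),\tag{2}$$
in probability and in mean. It follows that the i.i.d. rate has a sharp threshold at $1-\varphi=2\sigma(\ln n)^2/n$.

Take for instance $\beta=0$, the chain simulated in [16], for which $\sigma=1$. If $1-\varphi=4(\ln n)^2/n$, the mean distance is equivalent to $2\pi\ln n/n$, whereas the bound above is $O(1/\ln n)$. If $1-\varphi=(\ln n)^2/(2n)$, the mean distance is $n^{-1/2+o(1)}$.

The main point is the lower bound in (2). Near and beyond the threshold, the events that two small arcs are missed are strongly correlated at all scales, and the plain second moment method fails. The closest earlier result is the theorem of Dembo, Peres, Rosen and Zeitouni [7] that Brownian motion $\epsilon$-covers the two-dimensional torus in time $(2/\pi+o(1))\ln^2(1/\epsilon)$. It has since been refined in [4, 8], and Daviaud [6] studied the related problem of thick points for the Cauchy process. For finite reversible chains, Ding, Lee and Peres [9] and Zhai [18] express the cover time through the Gaussian free field. Their method needs reversibility, which the Möbius chain does not have in general. Other work on covering and support estimation with dependent data includes [1, 11, 12]. To our knowledge, neither the uniform formula (2) nor the threshold was known.

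Our proof has two steps. The first is a second moment argument truncated at finitely many scales, an idea that we take from [7] and from Kistler [15]. We truncate occupation times rather than excursion counts, and we control them with exponential supermartingales of Donsker–Varadhan type [10]. This needs only first-order information on the Green function. It shows that a hole survives with probability $\epsilon^{o(1)}$. The second step raises this probability to $1-o(1)$ through an exponential concentration inequality. Concentration of cover times is due to Aldous [2], and in exponential form, for reversible chains, to Zhai [18]. We obtain the version that we need from the martingale used by Aldous in [3] and an iteration in the style of Khasminskii's lemma.

Section 2 states the general results. Section 3 applies them to the circle and the torus. Section 4 contains the proofs.

Balls $B(x,r)$ are closed. We write $\wedge$ and $\vee$ for minimum and maximum, and $\ln^+=0\vee\ln$. The stationary chain has law $\mathbb P$, and the chain started at $y$ has law $\mathbb P_y$. The letters $c$ and $C$ denote positive constants whose values may change. Throughout, $L=\ln(1/\epsilon)$.

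## 2. A lower bound matching the minimal index

Fix a compact metric space $\mathbb M$, a number $b>0$ and a family $\mathcal C$ of stationary Markov chains on $\mathbb M$. Each chain of $\mathcal C$ has a kernel $P$, a stationary law $\mu$, and $j$-step transition densities $q_j(y,z)$ with respect to $\mu$. It also comes with two numbers $a>0$ and $\Gamma\ge1$, and a point $x_0\in\mathbb M$. One should think of $\Gamma$ as its relaxation time, and of $x_0$ as the point which is hardest to visit. Put $Z_\epsilon=B(x_0,1/L)$.

All constants, and all terms $o(\cdot)$ as $\epsilon\to0$, are **uniform over $\mathcal C$** and over the points and radii involved. No relation between $\Gamma$ and $\epsilon$ is imposed. In this whole section we make the following assumptions.

$(\mathcal H_1)$ For $x\in\mathbb M$ and $0<r\le1$, we have $C^{-1}r^b\le\mu(B(x,r))\le Cr^b$. For $r\le\epsilon$, we have $\mu(B(x,r))\ge(1+o(1))ar^b$, with equality if $x\in Z_\epsilon$.

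$(\mathcal H_2)$ For all $j\ge1$ and $y,z\in\mathbb M$, we have $|q_j(y,z)-1|\le C(\Gamma/j)\,e^{-j/(C\Gamma)}$.

$(\mathcal H_3)$ For all $j\ge1$ and $y\in\mathbb M$, we have $\mathbb P_y\big(d(X_j,y)\le C(j/\Gamma)^{1/b}\big)\ge1/2$.

$(\mathcal H_4)$ The Green function $G=\sum_{j\ge1}(q_j-1)$ satisfies, for all $y,z\in\mathbb M$,
$$G(y,z)\le(1+o(1))\,\Gamma\,\ln^+\frac1{d(y,z)\vee\Gamma^{-1/b}}+o(\Gamma L),$$
with equality if $z\in Z_\epsilon$.

By $(\mathcal H_1)$, the parameter $a$ is bounded above and below on $\mathcal C$. Define
$$H=H_\epsilon=\frac1{a\epsilon^b}+\Gamma L,\qquad \theta_\epsilon=\frac1{a\epsilon^bH}=\frac1{1+a\epsilon^b\Gamma L},\qquad t_\epsilon=bLH.$$
The first proposition shows that $\theta_\epsilon$ is, up to a factor $1+o(1)$, the best exponent in (1) at scale $\epsilon$. Let $\tau_x=\min\{i\ge1:X_i\in B(x,\epsilon)\}$.

**Proposition 2.1.** *For every $\eta\in(0,1)$ there are $\epsilon_\eta,C_\eta>0$ such that, for every chain of $\mathcal C$, every $\epsilon\le\epsilon_\eta$ and every $n\ge0$,*
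$$\mathbb P_y(\tau_x>n)\le C_\eta\,e^{-(1-\eta)n/H}\qquad(x,y\in\mathbb M),\tag{3}$$
$$\mathbb P(T_\epsilon>n)\le C_\eta\,\epsilon^{-b}e^{-(1-\eta)n/H},\tag{4}$$
$$\mathbb P(\tau_x>n)\ge\tfrac12\,e^{-(1+\eta)n/H}\qquad\big(x\in B(x_0,1/(2L))\big).\tag{5}$$

The next two propositions provide a converse to (4). Let $\mathcal N$ be a maximal subset of $B(x_0,1/(2L))$ whose points are at mutual distances greater than $2\epsilon$. Put
$$T=\max_{x\in\mathcal N}\tau_x,\qquad\text{so that }T\le T_\epsilon .$$

**Proposition 2.2.** *We have $\mathbb P(T>\lfloor t_\epsilon\rfloor)\ge\epsilon^{o(1)}$.*

**Proposition 2.3.** *For every $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, for every chain of $\mathcal C$, every small $\epsilon$ and every $n\ge H/c_\eta$,*
$$\min\big\{\mathbb P(T>n),\ \mathbb P(T\le(1-\eta)n)\big\}\le2e^{-c_\eta n/H}.$$

Together they show that the union bound (4) locates the cover time exactly to first order.

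**Theorem 2.4.** *Assume $(\mathcal H_1)$–$(\mathcal H_4)$. For every $\eta\in(0,1)$ there are $\epsilon_\eta,c_\eta>0$ such that, for every chain of $\mathcal C$ and every $\epsilon\le\epsilon_\eta$,*
$$\mathbb P\big(|T_\epsilon-t_\epsilon|>\eta t_\epsilon\big)\le\epsilon^{c_\eta},\qquad t_\epsilon=\frac{b\ln(1/\epsilon)}{a\epsilon^b}+b\,\Gamma\ln^2(1/\epsilon).$$
*Moreover $\mathbb E\,T_\epsilon=(1+o(1))t_\epsilon$, uniformly over $\mathcal C$.*

We now turn to rates of convergence. For each $n$, choose a chain of $\mathcal C$, with parameters $a_n$ and $\Gamma_n$. For this chain put
$$\Delta_n=d_H(\mathbb X_n,\mathbb M),\qquad s_n=\frac{\Gamma_n(\ln n)^2}{bn}.$$

**Theorem 2.5.** *Assume $(\mathcal H_1)$–$(\mathcal H_4)$ and $b\ge1$.*

*(i) If $s_n\to s<1$, then*
$$\Big(\frac{(1-s)\,a_n\,n}{\ln n}\Big)^{1/b}\Delta_n\longrightarrow1\quad\text{in }L^1 .$$

*(ii) If $\liminf s_n\ge1$, then $(n/\ln n)^{1/b}\Delta_n\to\infty$ in probability. If in addition $n/\Gamma_n\to\infty$, then*
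$$\mathbb E\,\Delta_n=\exp\Big(-(1+o(1))\sqrt{\frac n{b\,\Gamma_n}}\Big),$$
*and $\Delta_n$ satisfies the same relation with a term $o(1)$ which tends to $0$ in probability.*

*In particular, $\mathbb E\,\Delta_n=O((\ln n/n)^{1/b})$ if and only if $\limsup s_n<1$.*

In case (i), the index $\theta_\epsilon$ at the scale of $\Delta_n$ tends to $1-s$. The threshold is the point at which this limit vanishes.

## 3. Explicit examples

### 3.1. The Möbius Markov chain on the circle

Let $\mathbb M$ be the unit circle of $\mathbb C$, with the Euclidean distance. For $|w|<1$, the wrapped Cauchy law with parameter $w$ has density $\mathcal P(w,z)/(2\pi)$ with respect to arc length, where
$$\mathcal P(w,z)=\frac{1-|w|^2}{|z-w|^2}.$$
For $\beta\in(-1,1)$ and $\varphi\in[0,1)$, the Möbius Markov chain is
$$X_n=\frac{X_{n-1}+\beta}{\beta X_{n-1}+1}\,\zeta_n,$$
where the $\zeta_n$ are i.i.d. wrapped Cauchy variables with parameter $\varphi$, independent of $X_0$.

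Put $f(w)=\varphi(w+\beta)/(1+\beta w)$. We use two facts from Kato [14], recalled in [16, Proposition 5.2]. Given $X_0=y$, the variable $X_j$ is wrapped Cauchy, and its parameter is the $j$-th iterate $f^j(y)$. The stationary law is wrapped Cauchy, and its parameter is the fixed point $\phi_\infty\in(-1,1)$ of $f$, which has the sign of $\beta\varphi$. Define
$$\sigma=\frac{1+|\phi_\infty|}{1-|\phi_\infty|}.$$
The stationary density has minimum $1/(2\pi\sigma)$. A bound on $\sigma$ is therefore the same as the $(a,1)$-standard assumption with a common $a$. It does not limit the dependence: any given $\phi_\infty$ is obtained for every $\varphi\in(|\phi_\infty|,1)$ by taking $\beta=\phi_\infty(1-\varphi)/(\varphi-\phi_\infty^2)$.

**Proposition 3.1.** *For every $\sigma_0<\infty$, the family of stationary Möbius chains with $\sigma\le\sigma_0$ satisfies $(\mathcal H_1)$–$(\mathcal H_4)$, with*
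$$b=1,\qquad a=\frac1{\pi\sigma},\qquad\Gamma=\frac{2\sigma}{1-\varphi}.$$

Theorems 2.4 and 2.5 now give the result announced in the introduction.

**Corollary 3.2.** *Relation (2) holds in probability and in mean, uniformly over $\sigma\le\sigma_0$. Let $(\beta_n,\varphi_n)$ be parameters for which $\sigma_n$ is bounded, and put $s_n=2\sigma_n(\ln n)^2/(n(1-\varphi_n))$. Then $\mathbb E\,\Delta_n=O(\ln n/n)$ if and only if $\limsup s_n<1$. More precisely:*

- *If $s_n\to s<1$, then $\mathbb E\,\Delta_n\sim\dfrac{\pi\sigma_n}{1-s}\,\dfrac{\ln n}n$.*
- *If $\liminf s_n\ge1$ and $n(1-\varphi_n)\to\infty$, then $\ln\mathbb E\,\Delta_n\sim-\sqrt{n(1-\varphi_n)/(2\sigma_n)}$. In particular, $\mathbb E\,\Delta_n=n^{-1/\sqrt s+o(1)}$ if $s_n\to s\in[1,\infty)$.*

For a fixed chain we have $s=0$, so the exact constant in Propositions 4.2 and 4.3 of [16] is $\pi\sigma$. The corollary does not cover marginals which degenerate, as happens when $\varphi\to1$ with $\beta\ne0$ fixed.

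### 3.2. A Markov chain on the torus

Let $\mathbb M=\mathbb R^2/\mathbb Z^2$, with its flat metric. For $\delta\in(0,1]$, let $X_0$ be uniform and let $X_n=X_{n-1}+\delta U_n$. Here the $U_n$ are i.i.d., uniform on $[-1/2,1/2)^2$ and independent of $X_0$. The case $\delta=1$ is the chain of [16, Section 4.3].

**Proposition 3.3.** *This family satisfies $(\mathcal H_1)$–$(\mathcal H_4)$, with $b=2$, $a=\pi$ and $\Gamma=12/(\pi\delta^2)$.*

**Corollary 3.4.** *Uniformly in $\delta\in(0,1]$, in probability and in mean,*
$$T_\epsilon\sim\frac2\pi\left(\frac{\ln(1/\epsilon)}{\epsilon^2}+\frac{12\ln^2(1/\epsilon)}{\delta^2}\right).$$
*For step sizes $\delta_n$, we have $\mathbb E\,\Delta_n=O(\sqrt{\ln n/n})$ if and only if $\liminf n\delta_n^2/(\ln n)^2>6/\pi$.*

The first term is the i.i.d. cover time. Each coordinate of a step has variance $\delta^2/12$, so the second term is the Brownian cover time of [7], counted in steps. Throughout the intermediate regime the two terms add.

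## 4. Proofs

### 4.1. Two lemmas

For a Borel set $D$ with $\mu(D)>0$, define
$$u_D(y)=\frac1H\sum_{j\ge0}\Big(\frac{P^j(y,D)}{\mu(D)}-1\Big)=\frac1H\Big(\frac{\mathbf 1_D(y)}{\mu(D)}-1+\frac1{\mu(D)}\int_DG(y,z)\,\mu(dz)\Big).$$
The series converges uniformly by $(\mathcal H_2)$, and
$$u_D-Pu_D=\frac1H\Big(\frac{\mathbf 1_D}{\mu(D)}-1\Big).\tag{6}$$
Put $\psi(r)=(\Gamma/H)\ln^+(1/r)$. Then $\psi(\epsilon)=1-\theta_\epsilon$, and multiplying $r$ by a constant changes $\psi(r)$ by $O(1/L)$. Define
$$g_x(y)=\theta_\epsilon\mathbf 1_{B(x,\epsilon)}(y)+\psi(d(x,y)\vee\epsilon).$$
This function takes values in $[0,1]$ and equals $1$ on $B(x,\epsilon)$.

**Lemma 4.1.** *(a) If $x\in\mathbb M$ and $\epsilon/2\le r\le\epsilon$, then $-o(1)\le u_{B(x,r)}\le(\epsilon/r)^b+o(1)$.*

*(b) If $\epsilon\le r\le1$, $D\subset B(x,r)\subset Z_\epsilon$ and $\mu(D)\ge\mu(B(x,r))/2$, then*
$$u_D(y)=\frac{\mathbf 1_D(y)}{H\mu(D)}+\psi(d(x,y)\vee r)+o(1).$$
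*In particular, $u_{B(x,\epsilon)}=g_x+o(1)$ whenever $B(x,\epsilon)\subset Z_\epsilon$.*

**Proof.** Let $r\le1$, and let $D\subset B(x,r)$ carry at least half the mass of this ball. Put $r_*=\Gamma^{-1/b}$ and $\rho=d(x,y)\vee r\vee r_*$. We claim that
$$\frac1{\mu(D)}\int_D\ln^+\frac1{d(y,z)\vee r_*}\,\mu(dz)=\ln^+\frac1\rho+O(1).\tag{7}$$
For $z\in D$ we always have $d(y,z)\vee r_*\le2\rho$. If $d(x,y)\ge2r$ or $r_*\ge r$, we also have $d(y,z)\vee r_*\ge\rho/2$, and (7) follows. In the remaining case $r\le\rho\le2r$, and by $(\mathcal H_1)$,
$$\frac1{\mu(D)}\int_D\ln^+\frac r{d(y,z)}\,\mu(dz)\le\int_0^\infty\frac{\mu(B(y,re^{-v}))}{\mu(D)}\,dv\le C.$$
This proves (7).

The upper bound in (a) follows from (7), $(\mathcal H_1)$ and $(\mathcal H_4)$. For the lower bound, use $q_j\ge0$ for $j\le\Gamma$ and $(\mathcal H_2)$ for $j>\Gamma$. This gives $G\ge-C\Gamma=-o(H)$.

For (b), the equality in $(\mathcal H_4)$ and (7) give the formula with $\psi(\rho)$ in place of $\psi(d(x,y)\vee r)$. Put $v=1/(\Gamma\epsilon^b)$, so that $H\ge c\Gamma(v+L)$. The two values of $\psi$ differ by at most
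$$\frac\Gamma H\ln^+\frac{r_*}\epsilon\le C\,\frac{\ln^+v}{v+L}=O\Big(\frac{\ln L}L\Big).\qquad\square$$

**Lemma 4.2.** *Let $F$ be bounded and measurable with $\inf F>0$, and let $V=(F-PF)/F$. For every initial law, every $n\ge1$ and every real $v$, the event $\{\sum_{i=1}^nV(X_i)\ge v\}$ has probability at most $e^{-v}\sup F/\inf F$.*

**Proof.** We have $PF=F(1-V)\le Fe^{-V}$. Hence $F(X_{k+1})\exp\sum_{i=1}^kV(X_i)$, $k\ge0$, is a supermartingale. Markov's inequality gives the result. $\square$

### 4.2. Proof of Proposition 2.1

Fix a small $\gamma\in(0,1/2)$, depending on $\eta$. Let $A=B(x,(1-\gamma)\epsilon)$ and $F=1+\gamma-(1-\gamma)^bu_A$. By Lemma 4.1(a), $\gamma/2\le F\le1+2\gamma$ for small $\epsilon$. By (6), outside $A$,
$$V\ge\frac{(1-\gamma)^b}{(1+2\gamma)H}\ge\frac{1-\eta}H.$$
By Lemma 4.2, from any starting point, $X_1,\dots,X_n$ all avoid $A$ with probability at most $(4/\gamma)e^{-(1-\eta)n/H}$. This implies (3). If $T_\epsilon>n$, then some such ball $A$, centred at a point of a fixed $\gamma\epsilon$-net, is avoided. By $(\mathcal H_1)$ there is such a net with at most $C(\gamma\epsilon)^{-b}$ points. This proves (4).

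For (5), put $u=u_{B(x,\epsilon)}$, $m=\lceil\gamma H\rceil$ and $\Omega=\{y:d(x,y)>1/L\}$. Then $\mu(\Omega)=1-o(1)$. By Lemma 4.1, $u=o(1)$ on $\Omega$, $u=1+o(1)$ on $B(x,\epsilon)$, and $u\ge-o(1)$ everywhere. Outside $B(x,\epsilon)$ we have $Pu=u+1/H$. For $y\in\Omega$, optional stopping gives
$$\mathbb P_y(\tau_x\le m)-o(1)\le\mathbb E_y\,u(X_{\tau_x\wedge m})\le u(y)+\frac mH=\gamma+o(1).$$
Since $m/\Gamma\ge\gamma L$, assumption $(\mathcal H_2)$ gives $\mathbb P_y(X_m\notin\Omega)=o(1)$. By the Markov property at the multiples of $m$,
$$\mathbb P(\tau_x>n)\ge\mu(\Omega)\,(1-\gamma-o(1))^{\lceil n/m\rceil}.$$
This implies (5) when $\gamma$ is small enough. $\square$

### 4.3. Proof of Proposition 2.2

The balls $B(x,\epsilon)$, $x\in\mathcal N$, are disjoint, and the balls of radius $2\epsilon$ cover $B(x_0,1/(2L))$. By $(\mathcal H_1)$,
$$c(L\epsilon)^{-b}\le|\mathcal N|\le C\epsilon^{-b},\qquad|\mathcal N\cap B(y,r)|\le C(r/\epsilon)^b\quad(y\in\mathbb M,\ r\ge\epsilon).\tag{8}$$
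Let $n=\lfloor t_\epsilon\rfloor$, so that $n/H=bL+o(1)$. By Proposition 2.1,
$$\mathbb P(\tau_x>n)=\epsilon^{b+o(1)}\qquad(x\in\mathcal N).\tag{9}$$

Fix an integer $K\ge3$ and put $\xi=1/K$. In this proof the terms $o(1)$ may depend on $K$. For $1\le j\le K-1$, define
$$r_j=\epsilon^{j\xi},\qquad v_j=\psi(r_j)=(1-\theta_\epsilon)j\xi,\qquad D_j(x)=B(x,r_j)\setminus B(x,c_0r_j).$$
By $(\mathcal H_1)$, we can choose the constant $c_0>0$ so that $D_j(x)$ carries at least half the mass of $B(x,r_j)$. Then $1/(H\mu(D_j(x)))\le C(\epsilon/r_j)^b=o(1)$. Writing $u_x=u_{B(x,\epsilon)}$, Lemma 4.1(b) gives, for $x\in\mathcal N$,
$$u_x=g_x+o(1),\qquad u_{D_j(x)}=g_x\wedge v_j+o(1).\tag{10}$$
Moreover $g_x=v_j+o(1)$ on $D_j(x)$.

Let $N(D)=(n\mu(D))^{-1}\sum_{i=1}^n\mathbf 1_D(X_i)$, and consider the events
$$E_x=\{\tau_x>n\}\cap\bigcap_{j=1}^{K-1}\big\{N(D_j(x))\ge(1-2\xi)(1-v_j)^2\big\}.$$
Below, $\omega=\omega(\epsilon)\ge1/L$ tends to $0$ slowly enough to dominate the error terms in (10) and the variations $\psi(r/2)-\psi(r)$.

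**The first moment.** Fix $x$ and $j$, and write $D=D_j(x)$ and $v=v_j$. Note that $1-v\ge\xi$. Take
$$F=1+2\omega-(1-\xi v)u_x-\xi u_D.$$
The function $g\mapsto1-(1-\xi v)g-\xi(g\wedge v)$ decreases from $1$ to $0$ on $[0,1]$. At $g=v$ it equals $(1-v)(1-\xi v)$. By (10), we have $\omega\le F\le1+o(1)$ everywhere, and $F\ge(1-v)(1-\xi)-o(1)$ on $D$. By (6), outside $B(x,\epsilon)$,
$$H(F-PF)=1+\xi(1-v)-\xi\,\frac{\mathbf 1_D}{\mu(D)}.$$
On the event $\{\tau_x>n,\ N(D)<(1-2\xi)(1-v)^2\}$ we therefore have
$$\frac Hn\sum_{i=1}^nV(X_i)\ge1+\xi(1-v)-\xi(1-v)\frac{1-2\xi}{1-\xi}-o(1)\ge1+\xi^3-o(1).$$
Since $\sup F/\inf F\le2L=\epsilon^{-o(1)}$, Lemma 4.2 bounds the probability of this event by $\epsilon^{b(1+\xi^3)-o(1)}$. We sum over $j$ and compare with (9). This gives $\mathbb P(E_x)=\epsilon^{b+o(1)}$, and by (8),
$$\sum_{x\in\mathcal N}\mathbb P(E_x)\ge\epsilon^{o(1)}.\tag{11}$$

**The second moment.** Let $x,x'\in\mathcal N$ satisfy $r_j<d(x,x')\le r_{j-1}$, where $1\le j\le K-1$ and, by convention, $r_0=\infty$. Again write $D=D_j(x)$ and $v=v_j$. Take
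$$F=1+2\omega-u_x-u_{x'}+u_D.$$
Every point is at distance more than $r_j/2$ from $x$ or from $x'$. Hence $g_x\wedge g_{x'}\le\psi(r_j/2)=v+O(1/L)$, and
$$g_{x'}\le g_x+g_{x'}-g_x\wedge v\le1+O(1/L).$$
By (10), $\omega\le F\le1-g_{x'}+o(1)$ everywhere.

On $D$ we have $g_{x'}\ge v-\xi-o(1)$. This is trivial for $j=1$, and for $j\ge2$ it follows from $D\subset B(x',2r_{j-1})$. Thus $F\le1-v+\xi+o(1)$ on $D$. Outside $B(x,\epsilon)\cup B(x',\epsilon)$, identity (6) gives
$$H(F-PF)=1+\frac{\mathbf 1_D}{\mu(D)}.$$
On $E_x\cap E_{x'}$ we therefore have
$$\frac Hn\sum_{i=1}^nV(X_i)\ge1+\frac{(1-2\xi)(1-v)^2}{1-v+\xi}-o(1)\ge2-v-3\xi-o(1).$$
Since $v\le j\xi$, Lemma 4.2 yields
$$\mathbb P(E_x\cap E_{x'})\le\epsilon^{b(2-j\xi-3\xi)-o(1)}.$$
By (8), there are at most $C\epsilon^{-b(2-(j-1)\xi)}$ such pairs. Their total contribution is at most $\epsilon^{-4b\xi-o(1)}$.

There remain at most $C\epsilon^{-b(1+\xi)}$ pairs with $d(x,x')\le r_{K-1}$, the diagonal included. By (9), they contribute at most $\epsilon^{-b\xi-o(1)}$.

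The Cauchy–Schwarz inequality and (11) now give
$$\mathbb P(T>n)\ge\frac{\big(\sum_x\mathbb P(E_x)\big)^2}{\sum_{x,x'}\mathbb P(E_x\cap E_{x'})}\ge\epsilon^{4b\xi+o(1)}.$$
As $K$ is arbitrary, the proposition follows. $\square$

### 4.4. Proof of Proposition 2.3

For $S\subset\mathcal N$, put
$$h(S,y)=\mathbb E_y\max_{x\in S}\tau_x,\qquad\bar h(S)=\int h(S,y)\,\mu(dy),$$
with $h(\emptyset,y)=0$.

**Lemma 4.3.** *There is an integer $R$, with $1\le R\le CH$, such that for all $S$, $x$ and $y$,*
$$0\le h(S,y)-h(S\setminus\{x\},y)\le R,\qquad|h(S,y)-\bar h(S)|\le R.$$

**Proof.** By (3), $\sup_y\mathbb E_y\tau_x\le CH$. The first bound follows from the strong Markov property at the time when all the balls indexed by $S\setminus\{x\}$ have been visited.

For the second bound, write $h=h(S,\cdot)$ and $k=\lceil\Gamma\epsilon^b\rceil$. Ignoring the visits made during the first $j$ steps gives $h\le j+P^jh$ for every $j$. In particular, $w=1+Ph-h$ is nonnegative, and $\int w\,d\mu=1$. Since $h$ is bounded,
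$$P^kh(y)-\bar h(S)=\sum_{j\ge k}\big(1-P^jw(y)\big)=-\sum_{j\ge k}\int(q_j(y,z)-1)\,w(z)\,\mu(dz).$$
By $(\mathcal H_2)$, the absolute value of this sum is at most $C\Gamma(1+\ln^+(\Gamma/k))\le C\Gamma L\le CH$.

It remains to compare $P^kh$ with $h$. We already know that $h-P^kh\le k\le CH$. In the other direction, let $S'=\{x\in S:\tau_x>k\}$. Then $\mathbb E_yh(S',X_k)\le h(y)$, so the first bound gives
$$P^kh(y)\le h(y)+CH\sum_{x\in\mathcal N}\mathbb P_y(\tau_x\le k).$$
We show that the last sum is bounded. If $k=1$, it is at most $1$, because the balls are disjoint. If $k\ge2$, then $k\le2\Gamma\epsilon^b$. By $(\mathcal H_3)$ and the strong Markov property at $\tau_x$, there is a constant $C_1$ such that
$$\frac k2\,\mathbb P_y(\tau_x\le k)\le\sum_{i=1}^{2k}\mathbb P_y\big(X_i\in B(x,C_1\epsilon)\big).$$
By (8), the balls $B(x,C_1\epsilon)$, $x\in\mathcal N$, have bounded overlap. Summing over $x$ completes the proof. $\square$

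We now prove the proposition. Let $\mathcal F_i$ be generated by $X_0,\dots,X_i$, let $S_i=\{x\in\mathcal N:\tau_x>i\}$, and put $m=\mathbb ET=\bar h(\mathcal N)$. Define
$$W_i=m-\bar h(S_i)+(i-T)^+ .$$
At most one point leaves $S_i$ at each step. Hence $W$ is adapted and nondecreasing, it starts at $0$, and its increments are at most $R$. Moreover,
$$T>i\ \Longrightarrow\ W_i\le m,\qquad\qquad T\le i\ \Longrightarrow\ W_i\ge m.\tag{12}$$
We have $\mathbb E(T\mid\mathcal F_i)=i\wedge T+h(S_i,X_i)$. By Lemma 4.3, $W_i-i$ differs by at most $R$ from the martingale $m-\mathbb E(T\mid\mathcal F_i)$. So, for every stopping time $\tau\le i$,
$$\big|\mathbb E(W_i-W_\tau\mid\mathcal F_\tau)-(i-\tau)\big|\le2R.\tag{13}$$

Fix an integer $K>8/\eta$. Put $p=KR$ and $Y_l=W_{lp}-W_{(l-1)p}$. By (13), the mean of $Y_l$ given $\mathcal F_{(l-1)p}$ is within $2p/K$ of $p$.

From any stopping time in the $l$-th block, the remaining increase of $W$ in this block has conditional mean at most $3p$. It therefore exceeds $6p$ with conditional probability at most $1/2$. Apply this at the start of the block, and then at the successive times when $W-W_{(l-1)p}$ first exceeds $7p,14p,\dots$ Each overshoot is at most $R\le p$, so
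$$\mathbb P(Y_l>7ip\mid\mathcal F_{(l-1)p})\le2^{-i}\qquad(i\ge1).$$
Consequently, the conditionally centred version of $Y_l/p$ has conditional Laplace transform at most $e^{C\lambda^2}$ for $|\lambda|\le c$, with absolute constants. Chernoff's bound gives, for every integer $J\ge1$,
$$\mathbb P\big(|W_{Jp}-Jp|>3Jp/K\big)\le2e^{-cJ/K^2}.\tag{14}$$

Let $n\ge Kp$. Let $n_1$ be the largest multiple of $p$ not above $n$, and $n_2$ the smallest multiple of $p$ not below $(1-\eta)n$. Both lie in $[n/2,n]$, and
$$(1+3/K)n_2\le(1-\eta+4/K)n<(1-4/K)n\le(1-3/K)n_1.$$
If $m<(1-3/K)n_1$, then (12) and (14), applied at time $n_1$, bound $\mathbb P(T>n)$. Otherwise $m>(1+3/K)n_2$, and the same relations at time $n_2$ bound $\mathbb P(T\le(1-\eta)n)$. In both cases the bound is $2\exp(-cn/(K^3R))$. Since $R\le CH$, the proof is complete. $\square$

### 4.5. Proof of Theorem 2.4

Apply (4) with $\eta/4$ in place of $\eta$. This gives $\mathbb P(T_\epsilon>(1+\eta)t_\epsilon)\le C_\eta\epsilon^{b\eta/2}$. Summing the same bound over $n$ gives $\mathbb E(T_\epsilon-(1+\eta)t_\epsilon)^+\le C_\eta H=o(t_\epsilon)$.

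For the lower bound, apply Proposition 2.3 with $\eta/2$ in place of $\eta$ and $n=\lfloor t_\epsilon\rfloor$. This is allowed because $n/H=bL+o(1)\to\infty$. The minimum appearing there is at most $\epsilon^c$, for some $c>0$ depending on $\eta$. By Proposition 2.2, $\mathbb P(T>n)>\epsilon^c$ for small $\epsilon$. Therefore
$$\mathbb P\big(T_\epsilon<(1-\eta)t_\epsilon\big)\le\mathbb P\big(T\le(1-\eta/2)n\big)\le\epsilon^c.$$
Both assertions follow. $\square$

### 4.6. Proof of Theorem 2.5

The quantities $H_\epsilon$ and $t_\epsilon$ refer here to the $n$-th chain. We have $\{\Delta_n>\epsilon\}=\{T_\epsilon>n\}$. We first establish two facts about a sequence $\epsilon_n\to0$.

(A) If $\liminf t_{\epsilon_n}/n>1$, then $\mathbb P(\Delta_n>\epsilon_n)\to1$.

(B) If $\limsup t_{\epsilon_n}/n<1$, then $\mathbb P(\Delta_n>\epsilon_n)\to0$ and $\mathbb E\,\Delta_n\le(1+o(1))\epsilon_n$.

Fact (A) follows from Theorem 2.4. For (B), choose $\eta>0$ such that $(1-\eta)n\ge(1+\eta)t_{\epsilon_n}$ for large $n$. Since $H_r$ decreases in $r$ and $b\ge1$, inequality (4) gives
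$$\mathbb P(\Delta_n>r)\le C_\eta\,r^{-b}\epsilon_n^{b(1+\eta)}\le C_\eta\,\frac{\epsilon_n^{1+\eta}}r\qquad(\epsilon_n\le r\le\epsilon_\eta).$$
For $\epsilon_\eta\le r\le\operatorname{diam}\mathbb M$, we use the bound at $r=\epsilon_\eta$. Integration in $r$ gives $\mathbb E(\Delta_n-\epsilon_n)^+=o(\epsilon_n)$, which proves (B).

First take $\epsilon_n=v(\ln n/(a_nn))^{1/b}$, with $v>0$ fixed. Then $b\ln(1/\epsilon_n)\sim\ln n$, and
$$t_{\epsilon_n}/n=(1+o(1))(v^{-b}+s_n).$$
In case (i), apply (A) and (B) with $v$ on either side of $(1-s)^{-1/b}$. The normalized distance tends to $1$ in probability, and its mean tends to $1$. Being nonnegative, it converges in $L^1$. In case (ii), fact (A) applies for every $v$, which proves the first assertion.

Now assume also that $n/\Gamma_n\to\infty$. Put
$$\ell_n=\sqrt{\frac n{b\Gamma_n}}=\frac{\ln n}{b\sqrt{s_n}},\qquad\epsilon_n=e^{-v\ell_n}.$$
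The second term of $t_{\epsilon_n}$ equals $v^2n$, so (A) applies if $v>1$. If $v<1$, then $\epsilon_n^{-b}\le n^{v+o(1)}$. The first term of $t_{\epsilon_n}$ is then $o(n)$, and (B) applies. This proves (ii). The last statement follows from (i) and (ii) by passing to subsequences. $\square$

### 4.7. Proof of Proposition 3.1

In both examples we use the following form of Doeblin's theorem:
$$c\le q_{j_0}\le C\quad\Longrightarrow\quad|q_j-1|\le C'e^{-c'j/j_0}\quad(j\ge j_0).\tag{15}$$
Indeed, the total variation distance from $P^{j-j_0}(y,\cdot)$ to $\mu$ is at most $(1-c)^{\lfloor j/j_0\rfloor-1}$. It suffices to integrate $q_{j_0}(\cdot,z)$ against the difference of these measures.

Replacing $X_n$ by $-X_n$ changes $\beta$ into $-\beta$. We may thus assume that $\beta\ge0$ and $\phi_\infty\ge0$. Take $x_0=-1$ and put $\delta=1-\varphi$. Constants now depend only on $\sigma_0$, and $\Gamma$ is of order $1/\delta$. We have
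$$\frac1\sigma\le\mathcal P(\phi_\infty,z)\le\sigma,\qquad\mathcal P(\phi_\infty,z)=\frac{1+O(1/L)}\sigma\quad\text{if }|z+1|\le 2/L.\tag{16}$$
A ball of radius $r\le1$ is an arc of length $4\arcsin(r/2)$, so $(\mathcal H_1)$ holds with $a=1/(\pi\sigma)$. Writing $w_j=f^j(y)$, we have
$$q_j(y,z)=\frac{\mathcal P(w_j,z)}{\mathcal P(\phi_\infty,z)},\qquad\frac{1-|w_j|^2}4\le\mathcal P(w_j,z)\le\frac4{1-|w_j|^2}.\tag{17}$$

The fixed point equation reads $\beta(\varphi-\phi_\infty^2)=\delta\phi_\infty$, and $\phi_\infty$ is bounded away from $1$. Hence there is $\delta_0\in(0,1/2)$ such that $\beta\le C\delta\le1/2$ whenever $\delta\le\delta_0$.

If $\delta>\delta_0$, then $|w_1|=\varphi\le1-\delta_0$, and (15) applies with $j_0=1$. In this case $\Gamma$ and $G$ are bounded, and $(\mathcal H_2)$–$(\mathcal H_4)$ are immediate. From now on we assume that $\delta\le\delta_0$.

**Estimates of the kernel.** Put $j_0=\lfloor1/\delta\rfloor$, and write $t=j\delta$ for $1\le j\le j_0$. For $|w|\le1$,
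$$1-|f(w)|^2=1-\varphi^2+\frac{\varphi^2(1-\beta^2)}{|1+\beta w|^2}(1-|w|^2),\qquad f(w)-w=-\delta w+\frac{\varphi\beta(1-w^2)}{1+\beta w}.$$
In the first identity, $1-\varphi^2=2\delta e^{O(\delta)}$ and the fraction is $e^{O(\delta)}$. Iterating from $|y|=1$ gives
$$1-|w_j|^2=2t\,e^{O(t)}.\tag{18}$$
The second identity gives $|w_j-y|\le Ct$. Inserting this bound back into it, and using $|1-w^2|\le2|1+w|$, we get
$$w_j=(1-t)y+O\big(t(t+|1+y|)\big).\tag{19}$$

Write $r=|y-z|$. Then
$$\mathcal P(w_j,z)\le\frac2t+C,\qquad\mathcal P(w_j,z)\le\frac{Ct}{r^2}.\tag{20}$$
The first bound comes from (17) and (18). If $r\ge2|w_j-y|$, the second follows from (18) and $|z-w_j|\ge r/2$. Otherwise $r\le Ct$, and it follows from the first bound.

Finally, $|z-(1-t)y|^2=t^2+(1-t)r^2$. By (18) and (19),
$$\mathcal P(w_j,z)=(1+O(1/L))\,\frac{2t}{t^2+r^2}\qquad\text{if }t\le1/L\text{ and }|1+y|\le2/L.\tag{21}$$

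**Assumptions $(\mathcal H_2)$ and $(\mathcal H_3)$.** By (16)–(18), $q_{j_0}$ is bounded above and below. So (15) and the first bound in (20) give $(\mathcal H_2)$. The second bound in (20) gives $\mathbb P_y(|X_j-y|>vt)\le C/v$ for $j\le j_0$ and $v>0$. This proves $(\mathcal H_3)$, which is trivial for $j>j_0$.

**Assumption $(\mathcal H_4)$.** By (15), $G=\sum_{j\le j_0}q_j+O(\Gamma)$. Put $\rho=(r\vee\delta)\wedge1$. The logarithm in $(\mathcal H_4)$ is $\ln(1/\rho)+O(1)$.

The terms with $t<\rho$ are present only when $\rho\le r$. By the second bound in (20), they contribute $O(1/\delta)$. For the terms with $t\ge\rho$, use the first bound in (20) together with (16). This gives
$$G(y,z)\le\frac{2\sigma}\delta\ln\frac1\rho+O(\Gamma),$$
which is the required upper bound.

Now let $z\in Z_\epsilon$. If $\rho\ge1/L$, the required lower bound follows from $G\ge-C\Gamma$ and $\ln(1/\rho)=o(L)$. If $\rho<1/L$, then $r\le\rho$ and $|1+y|\le2/L$. Keep only the terms with $\rho\le t\le1/L$. Use (16), (21) and the inequality $t/(t^2+r^2)\ge1/t-\rho^2/t^3$. Since $\rho\ge\delta$, we have $\sum_{t\ge\rho}\rho^2/t^3\le C/\delta$. Hence
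$$G(y,z)\ge(1-O(1/L))\,\frac{2\sigma}\delta\ln\frac1{L\rho}-O(\Gamma)\ge(1-o(1))\,\Gamma\ln\frac1\rho-o(\Gamma L).\qquad\square$$

### 4.8. Proof of Proposition 3.3

Take any point as $x_0$. Assumption $(\mathcal H_1)$ is clear, and $(\mathcal H_3)$ follows from Chebyshev's inequality.

We have $q_j(y,z)=k_j(z_1-y_1)\,k_j(z_2-y_2)$, where $k_j$ is the density on $\mathbb R/\mathbb Z$ of the sum of $j$ one-dimensional steps. Let $\gamma_j$ be the centred wrapped normal density with variance parameter $j\delta^2/12$. We claim that
$$\sup|k_j-\gamma_j|\le C\delta^{-1}j^{-3/2}.\tag{22}$$
For $j=1$, both densities are $O(1/\delta)$. For $j\ge2$, Fourier inversion bounds the left side by
$$\sum_{x\in\pi\delta\mathbb Z\setminus\{0\}}\Big|\Big(\frac{\sin x}x\Big)^j-e^{-jx^2/6}\Big|.$$
A term with $|x|\le2$ is at most $Cjx^4e^{-cjx^2}\le Cj^{-1}e^{-cjx^2/2}$. A term with $|x|>2$ is at most $Ce^{-cj}x^{-2}$. Summing over $x$ gives (22).

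Let $j_0=\lceil A/\delta^2\rceil$, where $A\ge1$ is a large constant. Then $|\gamma_{j_0}-1|\le1/4$, and (22) gives $1/2\le k_{j_0}\le3/2$. So (15) applies.

For $j\le j_0$ we have $\gamma_j\le C/(\delta\sqrt j)$. Put $r=d(y,z)$. In the series which defines the two-dimensional wrapped normal density, all the translates other than a nearest one are at distance at least $1/2$. Together they contribute $O(1)$. By (22),
$$q_j(y,z)=\frac\Gamma{2j}\exp\Big(-\frac{6r^2}{j\delta^2}\Big)+O\Big(1+\frac\Gamma{j^2}\Big)\qquad(j\le j_0).$$
With (15), this proves $(\mathcal H_2)$. It also gives, for all $y$ and $z$,
$$G(y,z)=\frac\Gamma2\ln\frac{j_0}{1\vee(r/\delta)^2}+O(\Gamma)=\Gamma\ln\frac1{r\vee\delta}+O(\Gamma).$$
Since $\Gamma^{-1/2}$ is a constant multiple of $\delta$, assumption $(\mathcal H_4)$ follows. $\square$
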